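# Exact Cayley-table completion using the t-product

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the multiplication table of an unknown group of order $n$ from uniformly sampled entries. Balister, Illingworth, Scott and Tamitegama recently showed that, with high probability, the table is determined as soon as all but one of the elements have appeared. This takes about $\frac n3\log n$ samples, but their proof gives no efficient way to find the table. We give a deterministic polynomial-time algorithm that, for every solvable group, succeeds with high probability at exactly that moment. Following Zhang and Aeron's treatment of tensor completion, we arrange the data as a matrix over a group ring and analyze it by a golfing scheme. Here the group is learned in stages, and the quantity that contracts is a rank. The analysis shows, for every finite group, that the sampled products present the group up to a perfect kernel. For nonsolvable groups our algorithmic guarantee is weaker: polynomial time from $5n^{3/2}$ samples.

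## 1 Introduction

The table of a binary operation is a three-way array whose entries are symbols with no numerical meaning. Filling in such a table from a few entries is a standard test of whether a learning method can discover an exact rule [2]. Huh [3] proposed the case of groups, called *Cayley-table completion*, as the algebraic counterpart of matrix completion. He asked for exact recovery from $O(n\log n)$ random entries by a method that avoids combinatorial search.

A completion method needs some structure to exploit. The slices of a group table are permutation matrices, so low rank is not available. Associativity does determine the table from $O(n\log n)$ entries [4]. However, even a cyclic group has at least $(n-1)!$ labelled tables, and it has remained open whether the right one can be found efficiently.

Our approach comes from Zhang and Aeron [1]. They use the t-product [5] to view a third-order tensor as a matrix over a group ring, so that one sample acts on all Fourier blocks at once. They do not analyze the blocks separately. They impose an incoherence condition averaged over the blocks and shrink a single residual by the golfing scheme [6]. The number of blocks then enters the sampling rate only through a logarithm.

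We apply this idea when the group behind the t-product is itself the unknown. Once a quotient $Q$ of the group has been found, the samples form a tensor with tubes indexed by $Q$, and its cokernel yields a larger quotient. Our coefficients are integers and finite fields, where Fourier diagonalization may fail. A rank taken over the whole group ring still makes sense, and we show that it contracts under a suitable incoherence condition.

### 1.1 Related Work

Table 1 compares the available guarantees. We write $\tau$ for the first time at which $n-1$ elements have appeared in the samples.

**Table 1. Guarantees for recovering a group table of order $n$**

| Source | Groups | Sampling | Entries | Computation |
|---|---|---|---|---|
| [7] | all | full table | $n^2$ | nonconvex global minimization |
| [8] | abelian | adaptive | $n$ | query algorithm |
| [4] | all | adaptive | $(1+o(1))n$ | query algorithm |
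| [4] | all | random | $\tau\sim\frac n3\log n$ | exhaustive search |
| This paper | solvable | random | $\tau$ | polynomial time |
| This paper | all | random | $5n^{3/2}$ | polynomial time |

#### 1.1.1 Completion Based on Tensor Factorization

Huh, Horesh and Jeong [7] characterize the global minimizers of a regularized factorization of a fully observed group table. The specific question in [3] concerns that estimator under partial observation. We address the underlying recovery problem with a different estimator and make no claim about theirs.

#### 1.1.2 Completion Based on Counting

The closest work is that of Balister et al. [4]. They prove that the table becomes unique at time $\tau$, by reducing to $n^{\varepsilon n}$ candidates and then eliminating the false ones. They explicitly make no claim about computational complexity. We borrow two devices from them: propagation from a small seed set, and a union bound over sets that propagation cannot enter. Their count covers target groups of order $n$, whereas we need to control solvable targets of unbounded order.

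#### 1.1.3 Completion via Adaptive Sampling

When the entries can be chosen, about $n$ queries suffice [4], [8]. These algorithms request particular products in a particular order, which a sparse random sample does not supply.

#### 1.1.4 Solvable Quotients and Random Complexes

Our lifting step is classical. It is the Magnus construction [9], and related steps underlie solvable quotient algorithms such as Plesken's [10]. On arbitrary inputs the intermediate groups can be enormous. Indeed, solving equations over any fixed nonabelian group is NP-complete [11]. The new point is that on random entries every intermediate group is a quotient of the true one.

This is a statement about the integer homology of a random 2-complex. For independent triangles, such results are due to Hoffman, Kahle and Paquette [12] and Łuczak and Peled [13], and we use the same kind of determinant bound on torsion. Our triangles arrive in orbits of size $n$, so the $e^{-n^2}$ tail bound used in [13] is unavailable.

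Our contraction step resembles the sampling arguments for matroid and polymatroid bases [14], [15]. The incoherence proof uses the self-correction formula of [16] and the matrix concentration approach to Cayley graph expansion [17].

### 1.2 Organization of the paper

Section 2 sets up the algebra and the algorithm. Section 3 states the results, and Section 4 derives the two main theorems from statements proved in the appendices. Section 5 works through a small instance, and Section 6 lists what remains open.

## 2 Notations and preliminaries

Throughout, $G$ is a group of order $n$, and its elements are called *labels*. The algorithm knows the set of labels and the sampled products, and nothing else. Logarithms are natural unless marked. Asymptotic statements are for $n\to\infty$, uniformly in $G$, and proofs assume $n$ large. A group is *perfect* if it equals its commutator subgroup.

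**Definition 2.1 (Cells).** A *cell* is a pair $(a,b)\in G^2$. Its three *positions* hold $a$, $b$ and $ab$. It lies *inside* a set $D$ if all three are in $D$. For a set $\Omega$ of cells, $L(\Omega)$ is the set of labels in its positions.

The three positions of a uniformly random cell are uniform and pairwise independent.

**Definition 2.2 (Closed set).** A set $U\subseteq G$ is *closed* for $\Omega$ if no cell of $\Omega$ has exactly one position outside $U$.

Intersections of closed sets are closed. Hence every set has a *closure*, the smallest closed set containing it.

**Definition 2.3 (Presented group).** Put
$$\Gamma(\Omega)=\big\langle x_g,\ g\in L(\Omega)\ \big|\ x_ax_b=x_{ab},\ (a,b)\in\Omega\big\rangle .$$
Let $\pi:\Gamma(\Omega)\to G$ send $x_g$ to $g$, and let $N(\Omega)$ be its kernel. We say that $\Omega$ *presents* a subgroup $H$ if $\pi$ is injective with image $H$. We call $\Omega$ *rigid* if $\pi$ is onto and $N(\Omega)$ is perfect.

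**Fact 2.1.** *Suppose a cell $\omega$ has at most one position outside $L(\Omega)$. If $\Omega$ presents $H$, or is rigid, then the same holds for $\Omega\cup\{\omega\}$.*

Indeed, any new generator is a word in the old ones. So $\Gamma(\Omega)$ maps onto $\Gamma(\Omega\cup\{\omega\})$ compatibly with $\pi$, and the old kernel maps onto the new one.

**Fact 2.2.** *Suppose that in an $n$-vertex graph an edge leaves every vertex set $U$ with $0.1n\le|U|\le0.9n$. Then some component has more than $0.9n$ vertices.*

Otherwise a single component, or a union of components each smaller than $0.1n$, would be such a set with no edge leaving it.

**Definition 2.4 (t-product over a group).** Let $Q$ be a finite group and $R$ a commutative ring. An $m\times k\times|Q|$ tensor $\mathcal A$ is an $m\times k$ matrix over the group ring $R[Q]$, and the t-product $*$ is matrix multiplication over $R[Q]$. The *cokernel* of $\mathcal A$ is the left module
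$$\operatorname{coker}\mathcal A=R[Q]^k/\{\mathcal Y*\mathcal A:\mathcal Y\in R[Q]^m\}.$$
The *unfolding* $\overline{\mathcal A}$ is the $m|Q|\times k|Q|$ matrix over $R$ whose rows are the left $Q$-translates of the rows of $\mathcal A$. It has the same cokernel. Cyclic $Q$ and $R=\mathbb R$ give the setting of [1].

**Definition 2.5 (Relation tensor).** Let $\phi:L(\Omega)\to Q$ satisfy $\phi(a)\phi(b)=\phi(ab)$ for $(a,b)\in\Omega$. Write $\mathbf e_g$ for the standard basis of $R[Q]^{L(\Omega)}$. The tensor $\mathcal J(\Omega,\phi)$ has one row
$$\mathbf e_a+\phi(a)\mathbf e_b-\mathbf e_{ab}$$
for each $(a,b)\in\Omega$.

For a left $Q$-module $W$, multiplication in $W\rtimes Q$ is $(w,q)(w',q')=(w+qw',qq')$.

> **Algorithm 1.** *Input:* $n$ and the sampled products.
>
> 1. Start with the trivial group $Q$ and the constant map $\phi$.
> 2. For each prime $p\mid n$ in turn:
>    - Compute $W=\operatorname{coker}\mathcal J(\Omega,\phi)$ over $\mathbb F_p$ by Gaussian elimination.
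>    - Put $\phi'(g)=(\mathbf e_g,\phi(g))\in W\rtimes Q$.
>    - Enumerate the group $Q'$ generated by the $\phi'(g)$, and abort if it exceeds $n$ elements.
>    - If $|Q'|>|Q|$, replace $(Q,\phi)$ by $(Q',\phi')$.
> 3. Repeat Step 2 until nothing changes. Return $(Q,\phi)$.

Each replacement at least doubles $|Q|$, so there are $O(\log^2n)$ eliminations. With $m$ samples, each acts on a matrix of size at most $mn\times n^2$. Each enumeration takes $O(n^2)$ products, at a cost of $O(n^4)$ field operations apiece. The total time is $\tilde O((m+n)n^5)$.

**Definition 2.6 (Residual module).** If $L(\Omega)$ generates $G$, put
$$M(\Omega)=N(\Omega)/[N(\Omega),N(\Omega)].$$
Conjugation makes this a $\mathbb Z[G]$-module. It is zero exactly when $\Omega$ is rigid.

**Remark 2.1.** Let $X(\Omega)$ be the 2-complex with vertex set $G$, an edge from $v$ to $vg$ for each $v\in G$ and $g\in L(\Omega)$, and a triangle $(v,va,vab)$ for each $v\in G$ and $(a,b)\in\Omega$. It is the cover of the presentation complex with fundamental group $N(\Omega)$. Thus $M(\Omega)=H_1(X(\Omega);\mathbb Z)$. The boundary matrix of the triangles is the unfolding of $\mathcal J(\Omega,\mathrm{id})$ over $\mathbb Z[G]$. Therefore $M(\Omega)$ is a subgroup of the cokernel of this tensor.

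## 3 Main Result

### 3.1 Completion of Solvable Groups

Cells are drawn independently and uniformly, and each is revealed together with its product. Let $\Omega_m$ be the set formed by the first $m$ draws, so that
$$\tau=\min\{m:|L(\Omega_m)|\ge n-1\}.$$
By [4, Lemma 3], $\tau=\frac n3(\log n+O_P(1))$. For $n\ge5$ the table is not determined before time $\tau$, because swapping two unseen labels gives a different consistent table.

The analysis rests on the following condition. It says that the missing information can be supplied without relying heavily on any one cell.

**Definition 3.1 (Incoherence).** Let $\mu\ge1$. A set $\Omega$ is *$\mu$-incoherent* if there is a random set $B$ of cells inside $L(\Omega)$ such that $\Omega\cup B$ always presents $G$, and
$$\mathbb P[\omega\in B]\le\mu/n^2\qquad\text{for every cell }\omega .$$

We do not assume this condition. We prove that it holds with $\mu=o(n)$ for a subset of the early samples, whatever the group.

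**Theorem 3.1.** *Let $G$ be any solvable group of order $n$. With probability $1-o(1)$, Algorithm 1 on $\Omega_\tau$ returns a group $Q$ and the restriction $\phi$ to $L(\Omega_\tau)$ of an isomorphism $G\to Q$. Thus the whole table is recovered in time $\tilde O(n^6)$, at the first moment at which it is determined.*

The theorem follows from a structural result that does not need solvability.

**Theorem 3.2.** *Let $G$ be any group of order $n$. With probability $1-O(n^{-1/20})$, the set $\Omega_m$ is rigid for every $m\ge0.3\,n\log n$.*

In particular, $H_1(X(\Omega_m);\mathbb Z)=0$ for all these $m$. Moreover, any map from the seen labels to any solvable group, finite or infinite, extends to a homomorphism on $G$ if it respects the sampled products.

### 3.2 Completion of Arbitrary Groups

For general groups we use the following rule. If $ux=v$ and $xy=w$ are known, and one of the cells $(u,w)$ and $(v,y)$ is filled, copy its value to the other. Associativity makes the rule sound, and applying it until nothing changes takes polynomial time.

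**Theorem 3.3.** *Let $G$ be any group of order $n$, and let $m\ge5n^{3/2}$. With probability $1-o(1)$, the rule completes the table from $\Omega_m$.*

The proof, in Appendix D, is a short percolation argument in the spirit of the triadic process [18].

**A comment on the gap between the two bounds.** Lemma 4.2 below locates the difficulty. At time $\tau$, Algorithm 1 finds the largest solvable quotient of any $G$. It also finds $G$ itself when given the quotient by a solvable normal subgroup. Only nonabelian chief factors stop it.

For example, take $G=A_5\times\mathbb Z_k$, and let the label $(h,i)$ denote $(y_ih,i)$ for hidden elements $y_i\in A_5$. Each sample is then an equation $y_ihy_jh'=y_{i+j}h''$ with known $i,j,h,h',h''$. This is a sparse planted problem with three variables per constraint. For comparable Boolean problems, statistical algorithms face a barrier near $k^{3/2}$ constraints [19]. The analogy suggests that the gap may be real, but we prove no lower bound.

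## 4 Proof of the main results

Set
$$\rho=(\log n)^{-1/2},\qquad m_1=\lceil100n/\rho\rceil,\qquad m_*=\lceil0.3\,n\log n\rceil .$$
The next three statements are proved in Appendices A–C.

**Proposition 4.1.** *Each of the following conditions holds with probability $1-O(n^{-1/20})$.*

1. *There is a set $\Omega^0\subseteq\Omega_{m_1}$, determined by $\Omega_{m_1}$, that is $80\rho n$-incoherent and has $|L(\Omega^0)|>0.9n$.*
2. *Every set of at least $0.9n$ labels that is closed for $\Omega_{m_*}$ contains $L(\Omega_{m_*})$.*
3. *For every $m\ge m_*$, sample $m+1$ has at most one position outside $L(\Omega_m)$.*

**Lemma 4.1 (Golfing over the group ring).** *Let $\Omega^0$ be $\mu$-incoherent. Draw $2\lceil3\mu\log n\rceil$ independent uniform cells, and add to $\Omega^0$ those inside $L(\Omega^0)$. The resulting set is rigid with probability at least $1-3/n$.*

**Lemma 4.2 (Lifting).** *Let $\Omega$ be rigid and $H_0\trianglelefteq G$. Start Algorithm 1 from $Q=G/H_0$, with $\phi$ the restriction of the quotient map. Then it does not abort. Up to isomorphism, it returns $G/H$ and the restriction of the quotient map, where $H$ is the last term of the derived series of $H_0$.*

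**Proof of Theorem 3.2.** Reveal the first $m_1$ samples and suppose Condition 1 holds. Apply Lemma 4.1 with $\mu=80\rho n$ to the samples that follow. The total number used is
$$m_1+2\lceil240\rho n\log n\rceil=O\big(n\sqrt{\log n}\big),$$
which is less than $m_*$ for large $n$. So, except with probability $3/n$, the set $\Omega_{m_*}$ contains a rigid set with more than $0.9n$ labels.

Now suppose that Conditions 2 and 3 also hold. Enlarge the rigid set by one cell of $\Omega_{m_*}$ at a time, for as long as some remaining cell has at most one position outside the current label set. Fact 2.1 preserves rigidity.

When this process stops, the label set is closed for $\Omega_{m_*}$. By Condition 2 it is all of $L(\Omega_{m_*})$, so every cell has been added. Hence $\Omega_{m_*}$ is rigid. Condition 3 and Fact 2.1 extend this to every later $\Omega_m$. A union bound gives the stated probability. ∎

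**Proof of Theorem 3.1.** With probability $1-o(1)$ we have $\tau\ge m_*$ and the conclusion of Theorem 3.2 holds. Then $\Omega_\tau$ is rigid. Apply Lemma 4.2 with $H_0=G$. Since $G$ is solvable, $H=1$, so $\phi$ is the restriction of an isomorphism. If one label is unseen, assign it the one unused element of $Q$. The table is then $ab=\phi^{-1}(\phi(a)\phi(b))$. ∎

## 5 A Worked Example

Our bounds are asymptotic, with constants far from optimized, and we report no simulations. The following instance can be checked by hand. Let $n=6$, and suppose we observe
$$aa=b,\qquad ac=d,\qquad ad=f,\qquad ca=f,\qquad dc=a .$$

With $Q$ trivial and $p=2$, the relations give $\mathbf e_a=\mathbf e_b=0$ and $\mathbf e_c=\mathbf e_d=\mathbf e_f$. The algorithm moves to $Q=\{1,\sigma\}$, with $c,d,f$ sent to $\sigma$.

Next take $p=3$. Eliminating $\mathbf e_b,\mathbf e_d,\mathbf e_f$ leaves
$$(2-\sigma)\mathbf e_a=0,\qquad(1+\sigma)\mathbf e_c=0 .$$
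Both unknowns vanish in the Fourier block $\sigma=1$, and both are free in the block $\sigma=-1$. The elements $(\mathbf e_a,1)$ and $(\mathbf e_c,\sigma)$ therefore generate a copy of $S_3$, whose identity is the unseen sixth label. This gives all 36 entries.

## 6 Conclusion

For solvable groups, Cayley-table completion needs no more samples in polynomial time than it does with unlimited computation. The proof carries the group-ring view of tensor completion from norms over to ranks and orders of modules.

Two questions remain. The first is whether every nonsolvable group can be completed efficiently from $n^{3/2-\varepsilon}$ entries. The second is whether a rigid subset covering most labels appears after $O(n)$ samples, where we prove $O(n\sqrt{\log n})$.

## Appendix A. Proof of Proposition 4.1 Condition 1

We use two published results.

**Theorem A.1 (Noncommutative Bernstein inequality [20]).** *Let $X_i$ be independent centered $d\times d$ random matrices with $\|X_i\|\le1$. Suppose $\sum_i\max\{\|\mathbb EX_iX_i^\top\|,\|\mathbb EX_i^\top X_i\|\}\le\sigma^2$. Then, for $t>0$,*
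$$\mathbb P\Big[\big\|\textstyle\sum_iX_i\big\|>t\Big]\le2d\exp\Big(-\frac{t^2/2}{\sigma^2+t/3}\Big).$$

**Theorem A.2 (Reachability [21]).** *Starting from any generating set of a finite group $H$, each element of $H$ can be reached in at most $(1+\log_2|H|)^2$ steps. Each step multiplies two available elements or inverts one.*

The first lemma finds a large set of labels that is generated by many different small seeds.

**Lemma A.1.** *With probability $1-e^{-\Omega(n)}$, the set $\Omega_{m_1}$ determines a closed set $D$ with $|D|>0.9n$ and the following properties. Let $\Omega^0$ consist of the cells of $\Omega_{m_1}$ inside $D$.*

*(a) $L(\Omega^0)=D$.*

*(b) There is a random set $S\subseteq D$ with $\mathbb P[g\in S]\le3\rho$ for every $g$, such that always $|S|\le3\rho n$ and $\{x_s:s\in S\}$ generates $\Gamma(\Omega^0)$.*

*Proof.* For $A,U\subseteq G$, let
$$\operatorname{out}(A,U)=\{(a,b)\in A\times U:ab\notin U\}.$$
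A fixed set of at least $\rho n^2/50$ cells is missed by $\Omega_{m_1}$ with probability at most $e^{-2n}$. So, except with probability $4^ne^{-2n}$,
$$\Omega_{m_1}\text{ meets }\operatorname{out}(A,U)\quad\text{whenever }|\operatorname{out}(A,U)|\ge\rho n^2/50. \tag{1}$$
Fix a sample satisfying (1). Below, "closed" means closed for $\Omega_{m_1}$.

If $0.8n\le|U|\le0.9n$, each label outside $U$ has at least $0.6n$ factorizations in $U\times U$. Then $|\operatorname{out}(U,U)|\ge0.06n^2$, and by (1) the set $U$ is not closed. It follows that the closed sets larger than $0.9n$ are stable under intersection. Let $D$ be the smallest of them.

(a) A sampled cell not inside $D$ has at least two positions outside $D$. If some $g\in D$ occurred in no cell of $\Omega^0$, then $D\setminus\{g\}$ would be closed. Its size is at least $0.8n$, hence more than $0.9n$, which contradicts minimality.

(b) Form $S_0$ by keeping each element of $D$ independently with probability $\rho$. Let $P_g$ be left translation by $g$ on the sum-zero subspace of $\mathbb R^G$. Since $\sum_{g\in G}P_g=0$, we have $\|\sum_{g\in D}P_g\|\le0.1n$.

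Apply Theorem A.1 to the matrices $(\mathbf 1_{g\in S_0}-\rho)P_g$ for $g\in D$, with $\sigma^2=\rho n$ and $t=0.1\rho n$. Together with a Chernoff bound, this shows that with probability $1-o(1)$,
$$\Big\|\sum_{s\in S_0}P_s\Big\|\le0.2\rho n,\qquad0.8\rho n\le|S_0|\le2\rho n. \tag{2}$$
Condition $S_0$ on (2). Each label now belongs to $S_0$ with probability at most $2\rho$.

Let $|U|=\beta n$ with $0.1\le\beta\le0.9$, and put $f=\mathbf 1_U-\beta$. Then $\|f\|^2=\beta(1-\beta)n\ge0.09n$, and
$$|\operatorname{out}(S_0,U)|=|S_0|\,\|f\|^2-\Big\langle\sum_{s\in S_0}P_sf,\,f\Big\rangle\ge0.054\,\rho n^2 .$$
Consider the graph on $G$ with an edge $\{b,sb\}$ for each $(s,b)\in\Omega_{m_1}$ with $s\in S_0$. By (1) and Fact 2.2, it has a component $C$ larger than $0.9n$.

Pick $d$ uniformly from $C\cap D$, which has more than $0.8n$ elements, and put $S=S_0\cup\{d\}$. The size and probability bounds in (b) follow. The closure of $S$ contains $C$ and lies in $D$, so by minimality it equals $D$.

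Finally, the set of $g\in D$ with $x_g\in\langle x_s:s\in S\rangle$ is closed and contains $S$. It is therefore all of $D$. ∎

The second lemma gives a short presentation containing any prescribed seed.

**Lemma A.2.** *For every $S\subseteq G$ there is a set $\Delta$ of at most $|S|+\rho n$ cells that presents $G$ and has $S\subseteq L(\Delta)$.*

*Proof.* All sets below contain the cell $(1,1)$, which forces $x_1=1$.

*Step 1: adding labels.* Suppose $\Delta$ presents $H$, and let $Y\subseteq H$. We claim that $|Y|+O(\sqrt n\log^3n)$ further cells bring $Y$ into the label set while still presenting $H$.

There are sets $A_1,A_2\subseteq H$ of size $O(\sqrt n\log n)$ with $A_1A_2=H$. To see this, fix $A_1$ of size $\lceil\sqrt{|H|}\rceil$ and draw $\lceil\sqrt{|H|}\log|H|\rceil+1$ random elements for $A_2$. Each element of $H$ is then missed with probability less than $1/|H|$.

Reach every element of $A_1\cup A_2$ from $L(\Delta)$ by Theorem A.2. Record a product by the cell $(u,v)$ and an inversion by the cell $(u,u^{-1})$. Each $y\in Y$ then needs one more cell. Fact 2.1 applies to every addition, which proves the claim.

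*Step 2: a Sylow subgroup.* Let $P$ be a Sylow subgroup of the largest order $h=p^r$. Since $n$ is a product of distinct prime powers that are at most $h$, we have $n\le h!$. Hence $h\ge\log n/\log\log n$.

The group $P$ has a power-commutator presentation on generators $g_1,\dots,g_r$ with $O(r^2)$ relators. By repeated squaring, each relator can be computed in the free group by $O(\log n)$ products and inversions. Evaluate these steps in $G$, record them as cells, and include the cells $(g_j,1)$.

By induction on the steps, each computed word $w$ satisfies $w(x_{g_1},\dots,x_{g_r})=x_{w(g_1,\dots,g_r)}$. So the presented group is generated by the $x_{g_j}$, and they satisfy the relators of $P$. Thus $O(\log^3n)$ cells present $P$.

*Step 3: climbing to $G$.* Choose a chain $P=G_0<\dots<G_k=G$ with $G_i=\langle G_{i-1},g_{r+i}\rangle$. Suppose $\Delta$ presents $G_{i-1}$ and has $g_1,\dots,g_{r+i-1}$ among its labels.

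Breadth-first search gives representatives $U\ni1$ for the right cosets of $G_{i-1}$ in $G_i$, such that each $u\ne1$ is an earlier representative times some $g_j$. For $u\in U$ and $j\le r+i$, write $ug_j=yv$ with $y\in G_{i-1}$ and $v\in U$. Bring all these $y$ into the label set by Step 1. Then add the cells $(u,g_j)$ and $(y,v)$.

The new presented group is generated by $x_{g_1},\dots,x_{g_{r+i}}$. The group presented before the last addition has an image $\bar H$ in it, of order at most $|G_{i-1}|$. Because $x_ux_{g_j}=x_yx_v$, right multiplication by each $x_{g_j}$ maps the finite set $\bigcup_{u\in U}\bar Hx_u$ into itself, and hence permutes it. This set is therefore the whole group, which has order at most $|G_i|$. Since $\pi$ has image $G_i$, the new set of cells presents $G_i$.

*Step 4: counting.* Stage $i$ costs at most $3(r+i)[G_i:G_{i-1}]+O(\sqrt n\log^3n)$ cells. The $k$ indices are each at least 2 and have product $n/h$, so each is at most $2^{1-k}n/h$. The total is at most
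$$3k(r+k)2^{1-k}\frac nh+O(\sqrt n\log^4n)=O\Big(\frac{n\log h}{h}+\sqrt n\log^4n\Big)=o(\rho n).$$
Apply Step 1 once more, with $Y=S$. ∎

**Proof of Condition 1.** Take $D$, $\Omega^0$ and the random set $S$ from Lemma A.1. Given $S$, take $\Delta$ from Lemma A.2, so that $|\Delta|\le4\rho n$. We replace the cells of $\Delta$ by nearly uniform cells that imply the same relations.

For each $g\in L(\Delta)$, choose $u_g$ uniformly subject to $u_g,\,gu_g\in D$. There are at least $0.8n$ choices. Then, for each $(a,b)\in\Delta$, choose $z=z_{a,b}$ uniformly subject to
$$z,\quad bz,\quad abz,\quad u_b^{-1}z,\quad u_a^{-1}bz,\quad u_{ab}^{-1}z\ \in D .$$
Each of the six requirements excludes at most $0.1n$ values, so at least $0.4n$ remain. Let $B$ consist of:

- the cell $(s,u_s)$ for each $s\in S$;
- for each $(a,b)\in\Delta$ and each $(g,v)\in\{(b,z),(a,bz),(ab,z)\}$, the two cells $(u_g,\,u_g^{-1}v)$ and $(gu_g,\,u_g^{-1}v)$.

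All these cells lie inside $D$.

*The set $\Omega^0\cup B$ presents $G$.* In $\Gamma(\Omega^0\cup B)$ put $y_g=x_{gu_g}x_{u_g}^{-1}$ for $g\in L(\Delta)$. The two cells attached to $(g,v)$ give
$$x_v=x_{u_g}\,x_{u_g^{-1}v},\qquad x_{gv}=x_{gu_g}\,x_{u_g^{-1}v},$$
and hence $y_g=x_{gv}x_v^{-1}$. So for each $(a,b)\in\Delta$,
$$y_ay_b=x_{abz}x_{bz}^{-1}\cdot x_{bz}x_z^{-1}=y_{ab}.$$
Thus $x_g\mapsto y_g$ defines a homomorphism from $\Gamma(\Delta)\cong G$ to $\Gamma(\Omega^0\cup B)$. The cell $(s,u_s)$ gives $y_s=x_s$, so by Lemma A.1(b) this homomorphism is onto. Hence $|\Gamma(\Omega^0\cup B)|\le n$. Since $|D|>n/2$, the map $\pi$ is onto $G$, and so it is an isomorphism.

*The probability bound.* A fixed cell occurs in the first family with probability at most $3\rho/(0.8n)$. Given $S$, the second family is a list of at most $24\rho n$ cells. The value of each one determines the corresponding $u_g$ and $z$, so it equals a fixed cell with probability at most $1/(0.32n^2)$. Therefore
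$$\mathbb P[\omega\in B]\le\frac{3.75\rho}{n}+\frac{75\rho}{n}\le\frac{80\rho n}{n^2}.\qquad∎$$

## Appendix B. Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Put $D=L(\Omega^0)$, which generates $G$ by incoherence. Let $\Omega\supseteq\Omega^0$ be any set of cells inside $D$, and write $M=M(\Omega)$.

For a cell $\omega=(a,b)$ inside $D$, let $M_\omega$ be the $\mathbb Z[G]$-submodule generated by the class of $x_ax_bx_{ab}^{-1}$. Imposing a relation kills all its conjugates, so
$$M(\Omega\cup\{\omega\})=M/M_\omega .$$
Let $B$ be the random set from Definition 3.1. By Fact 2.1, $\Omega\cup B$ presents $G$, so $M=\sum_{\omega\in B}M_\omega$ always.

Let $\ell$ denote either the rank of an abelian group or, when $M$ is finite, the base-2 logarithm of the order. Both are nonnegative and additive in short exact sequences, and hence subadditive over sums of submodules. Averaging over $B$ gives
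$$\ell(M)\le\mathbb E\sum_{\omega\in B}\ell(M_\omega)\le\frac{\mu}{n^2}\sum_{\omega\text{ inside }D}\ell(M_\omega).$$
Now draw one uniform cell, and add it if it lies inside $D$. The new module $M'$ satisfies
$$\mathbb E\,\ell(M')=\ell(M)-\frac1{n^2}\sum_{\omega\text{ inside }D}\ell(M_\omega)\le\Big(1-\frac1\mu\Big)\ell(M). \tag{3}$$
Iterating (3), a batch of $\lceil3\mu\log n\rceil$ draws multiplies the expectation by at most $n^{-3}$.

By Remark 2.1, $M$ embeds in the cokernel of an integer matrix with at most $n^2$ columns. Its rank is thus at most $n^2$. After the first batch, Markov's inequality shows that the module is finite, except with probability $1/n$.

Condition on such a first batch. The module now lies in the torsion subgroup of the corresponding cokernel. The order of that subgroup divides any nonzero minor of maximal size. Each row of the matrix has Euclidean norm at most 3, so Hadamard's inequality gives $|M|\le3^{n^2}$.

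Apply (3) to the second batch with $\ell=\log_2|\cdot|$, which starts at no more than $2n^2$. A nonzero module has $\ell\ge1$. So the final module is zero, except with probability $2/n$. ∎

**Proof of Lemma 4.2.** We maintain the following invariant: $\phi$ is the restriction of an epimorphism $\theta:G\to Q$ whose kernel $H$ lies in $H_0$, with $H_0/H$ solvable.

*The invariant is preserved.* For $(a,b)\in\Omega$, the definition of $W$ gives
$$\phi'(a)\phi'(b)=\big(\mathbf e_a+\phi(a)\mathbf e_b,\ \phi(ab)\big)=\phi'(ab).$$
So $\phi'$ defines an epimorphism $\Gamma(\Omega)\to Q'$, whose projection to $Q$ is $\theta\pi$. It sends $N(\Omega)$ into the abelian group $W$. As $N(\Omega)$ is perfect, its image is trivial.

The epimorphism therefore factors through some $\theta':G\to Q'$. In particular $|Q'|\le n$, and the algorithm does not abort. Moreover $\ker\theta'\le H$ and $H/\ker\theta'$ is abelian, as required.

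*The algorithm makes progress while $H$ is not perfect.* Choose a prime $p$ dividing $|H/[H,H]|$, so that $p\mid n$. Put
$$V=H/[H,H]H^p,\qquad E=G/[H,H]H^p .$$
Then $V$ is a nonzero $\mathbb F_p$-vector space, and $E/V\cong Q$.

The Krasner–Kaloujnine theorem [22] embeds any such extension $E$ in the wreath product $V^Q\rtimes Q$, compatibly with the projections to $Q$. Write the image of $g\in G$ as $(v_g,\theta(g))$. Then $v_a+\theta(a)v_b=v_{ab}$, so $\mathbf e_g\mapsto v_g$ defines an $\mathbb F_p[Q]$-module map $W\to V^Q$.

The induced homomorphism $W\rtimes Q\to V^Q\rtimes Q$ takes $Q'$ onto the copy of $E$, because $L(\Omega)$ generates $G$. Hence $|Q'|\ge|E|>|Q|$.

At termination, then, $H$ is perfect and $H_0/H$ is solvable. These two properties characterize the last term of the derived series of $H_0$. ∎

## Appendix C. Proof of Proposition 4.1 Conditions 2 and 3

**Condition 2.** Suppose a closed set $U$ violates the condition. Put $R=L(\Omega_{m_*})\setminus U$ and $k=|R|=\beta n$, so that $1\le k\le0.1n$. No sample has exactly one position in $R$. Every label of $R$ has appeared, so at least $j=\lceil k/3\rceil$ samples have two or more positions in $R$.

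For a fixed set $R$, pairwise independence shows that a sample has two or more positions in $R$ with probability at most $3\beta^2$. It has exactly one with probability at least $3\beta-6\beta^2\ge2.4\beta$. The probability of a violation of size $k$ is therefore at most
$$
\begin{aligned}
\binom nk\binom{m_*}{j}(3\beta^2)^j(1-2.4\beta)^{m_*-j}
&\le\Big(\frac e\beta\Big)^k(8\beta\log n)^j\,e^kn^{-0.72k}\\
&\le\big(8e^2\,n^{2/3-0.72}\log n\big)^k .
\end{aligned}
$$
The last step uses $k/3\le j\le k$ and $1/n\le\beta\le1$. Since $0.72-2/3>1/20$, the sum over $k\ge1$ is $O(n^{-1/20})$. ∎

**Condition 3.** Let $Z=G\setminus L(\Omega_{m_*})$. A given label occurs in a sample with probability at least $3/n-3/n^2$, so $\mathbb E|Z|=O(n^{0.1})$. Hence $|Z|\le n^{0.2}$, except with probability $O(n^{-0.1})$.

Condition on such a $Z$, and consider the next $\lceil n\log n\rceil$ samples. The probability that one of them has two positions in $Z$ is at most
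$$3\lceil n\log n\rceil\,|Z|^2/n^2=O(n^{-0.6}\log n).$$
The probability that they miss some label is $O(n^{-2})$. Outside these two events, each of these samples has at most one unseen position, and all later samples have none. ∎

## Appendix D. Proof of Theorem 3.3

Split the sample sequence into four consecutive batches $\Omega^{(1)},\dots,\Omega^{(4)}$ of independent Poisson sizes. Choose the means so that each cell belongs to $\Omega^{(i)}$ independently with probability $p_i$, where
$$p_1=p_2=2n^{-1/2},\qquad p_3=p_4=n^{-2/3}.$$
With probability $1-o(1)$ this uses $(4+o(1))n^{3/2}\le m$ samples. Extra samples can only help the rule.

Fix $g\in G$. Form a graph on $G$ in which the vertex $u$ stands for the cell $(u,u^{-1}g)$. An ordered pair $(u,v)$ contributes an edge if
$$(u,u^{-1}v)\in\Omega^{(1)}\quad\text{and}\quad(u^{-1}v,v^{-1}g)\in\Omega^{(2)} .$$
The rule copies values along such an edge in both directions. Each of the two displayed cells determines $(u,v)$, so these events are independent, each with probability $4/n$.

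A set $U$ with $0.1n\le|U|\le0.9n$ is crossed by at least $0.18n^2$ ordered pairs. By Fact 2.2, the graph has a component $C_g$ larger than $0.9n$, except with probability $2^ne^{-0.72n}$. The third batch contains one of the cells of this component, except with probability $\exp(-0.9n^{1/3})$. A union bound over $g$ shows that, with probability $1-o(1)$, the rule fills $(u,u^{-1}g)$ for every $g$ and every $u\in C_g$.

Now take any cell $(u,w)$. At least $0.8n$ labels $x$ satisfy both $x\in C_w$ and $ux\in C_{uw}$. For each of them, with $y=x^{-1}w$, the cells $(x,y)$ and $(ux,y)$ are filled. The fourth batch contains $(u,x)$ for one such $x$, except with probability $\exp(-0.8n^{1/3})$. The rule then fills $(u,w)$. A union bound over the $n^2$ cells completes the proof. ∎
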